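# The Price of Tolerance in Auditing Differential Fairness with Unknown Balancing Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We audit a binary classifier with respect to a binary protected attribute, using features that take $N$ values. The auditor must accept if the classifier is individually $\delta$-differentially fair. It must reject if some sub-population, from a class of VC dimension $d$, has rebalanced disparity at least $\gamma$. We assume that the unknown propensities are bounded away from 0 and 1, and that $\gamma$ and $\delta/\gamma$ are below a small constant. Under these assumptions we determine the worst-case sample complexity, up to constant factors, for all $N,d,\gamma,\delta$. For constant $\gamma$ it is
$$\Theta\Big(N^{6/7}+\frac{N\delta^{2/3}}{\ln(e+N^{1/7}\delta^{2/3})}\Big),$$
whether one audits only the whole population or every subset of it. We also obtain the optimal sample complexity of testing conditional independence of two bits with max-divergence tolerance, in the same range of parameters.

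## 1 Introduction

Suppose that a risk assessment tool flags one group of defendants more often than another. The groups may also differ in their criminal records, so an audit has to compare similar defendants. Gitiaux and Rangwala [4] formalize this comparison. A classifier is *individually differentially fair* if, at each value of the auditing features, the protected attribute changes the probability of each outcome by a factor of at most $e^\delta$. Their *multi-differential* relaxation checks only a class $\mathbb C$ of sub-populations, after reweighting the data so that both groups have the same feature distribution.

With known weights, the cost of this audit is governed by the dimension of $\mathbb C$. In [4] a guarantee of the same kind is stated for weights learned from the data (Theorem 3.3 of the manuscript). We ask what the best possible guarantee is when nothing is known about the weights except that they are bounded.

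We give the auditor an easy task. It must reject when a sub-population has disparity $\gamma$, but it must accept only when the classifier is $\delta$-fair for *every individual*. Let the features take $N$ values, and define
$$B_0=\min\Big\{\frac{N^{6/7}}{\gamma^{8/7}},\frac{N^{7/8}}{\gamma}\Big\},\qquad B_1=N\min\Big\{\Big(\frac{\delta}{\gamma^2}\Big)^{2/3},\Big(\frac{\delta}{\gamma^2}\Big)^{1/2}\Big\},$$
$$L=\ln(e+B_1/B_0),\qquad B=B_0+B_1/L. \tag{1}$$
For binary attributes and outcomes, and for $\gamma$ and $\delta/\gamma$ below a small constant, we prove that the worst-case sample complexity over classes of VC dimension $d$ is
$$\Theta\Big(\frac{\min\{d,\sqrt N\}}{\gamma^2}+B\Big).$$

The term $B$ is necessary even when $\mathbb C$ contains only the whole population. Thus no guarantee that depends only on $\mathbb C$ and the accuracy can hold without further assumptions on the weights. When $\gamma\ge N^{-3/8}$, auditing that one group is as hard as auditing all $2^N$ groups.

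**Related Work** Three lines of work are closest to ours.

The first is conditional independence testing. Canonne, Diakonikolas, Kane and Stewart [1] show that testing exact conditional independence of two bits, against alternatives at total variation distance $\gamma$, takes $\Theta(\sqrt N/\gamma^2+B_0)$ samples. This corresponds to $\delta=0$ with all subsets audited. We borrow their use of the squared conditional covariance, their fourth-difference construction along a line of $2\times2$ tables, and their use of heavier strata as noise.

The second is tolerant testing. Canonne, Jain, Kamath and Li [2] determine the price of total variation tolerance for identity and closeness testing, up to logarithmic factors. Other notions of tolerance are studied in [3, 7]. These results do not treat conditional independence. To our knowledge, the term $B_1/L$ is new as both an upper and a lower bound.

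The third is estimation on large alphabets by polynomial approximation and moment matching [6, 9, 11]. We use these methods, including a change of measure of the kind found in [11]. Zeng, Balakrishnan, Han and Kennedy [12] show that estimating an average treatment effect to small constant accuracy requires $\Omega(N/\log N)$ samples. This already rules out estimation at a cost independent of $N$. Our lower bound must respect an additional constraint: under the null hypothesis, every stratum is within $\delta$ of having no effect.

**Contributions** Under the assumptions above, our results are the following.

- We prove the lower bound $\Omega(\gamma^{-2}+B)$ for auditing the whole population alone. The new ingredient is a way to match moments of high order using only $\delta$-fair strata.
- We give an auditor that matches the lower bounds up to constants, including the logarithm. It decides whether to reject, and need not name a harmed sub-population.
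- We extend the binary theorem of [1] to positive max-divergence tolerance. This result does not require bounded weights.

## 2 Differential Fairness on Imbalanced Data

### 2.1 Preliminary

**Notations** The auditor observes independent copies of $(X,A,Y)\sim D$. The auditing features $X$ lie in a set $\mathfrak X$ of size $N$. The protected attribute $A$ and the classifier's outcome $Y$ lie in $\{-1,1\}$. As in [4], the classifier may use other inputs, so $Y$ can be random given $(X,A)$.

We call each $x\in\mathfrak X$ a *stratum*, and write
$$p_x=\Pr[X=x],\qquad \pi_x=\Pr[A=1\mid x],$$
$$\tau_x=\Pr[Y=1\mid A=1,x]-\Pr[Y=1\mid A=-1,x],$$
$$\phi_x=\operatorname{Cov}(A,Y\mid x)=4\pi_x(1-\pi_x)\tau_x .$$
Strata with $p_x=0$ are ignored. For the others we always assume $0<\pi_x<1$. For a signed measure $\mu$, we write $\mu(F)=\int F\,d\mu$ and $\|\mu\|=\int d|\mu|$. The point mass at $t$ is $[t]$.

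**Assumptions** Except where stated otherwise, we fix $\kappa\in(0,1/2)$ and assume the following.

**Assumption 1.** *For every stratum, $\kappa\le\pi_x\le1-\kappa$.*

The auditor knows neither $p$ nor $\pi$. Constants in $O$, $\Omega$ and $\Theta$ may depend on $\kappa$.

### 2.2 Individual Differential Fairness

**Definition 2.1** ([4]). *The distribution $D$ is $\delta$-fair if, for all $x$ and $y$,*
$$e^{-\delta}\le\frac{\Pr[Y=y\mid A=1,x]}{\Pr[Y=y\mid A=-1,x]}\le e^\delta .$$

Clearing denominators and adding the inequalities for the two outcomes gives $1+|\tau_x|\le e^\delta(1-|\tau_x|)$. Hence $\delta$-fairness implies
$$|\phi_x|\le|\tau_x|\le\tanh(\delta/2)\le\delta/2. \tag{2}$$

### 2.3 Multi-Differential Fairness

The *rebalanced disparity* of $S\subseteq\mathfrak X$ is
$$\Gamma(S)=\sum_{x\in S}\Pr[X=x\mid A=-1]\,\tau_x .$$
We call $D$ *$(\mathbb C,\gamma)$-unfair* if $|\Gamma(S)|\ge\gamma$ for some $S\in\mathbb C$.

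**Relation with Unfairness Certificates** The balanced distribution of [4] gives weight $w=(1-\pi_x)/\pi_x$ to individuals with $A=1$. Under it,
$$\Pr\nolimits_w[S,Y=y]\,\Big(\Pr\nolimits_w[A=1\mid S,Y=y]-\tfrac12\Big)=\tfrac y4\,\Gamma(S).$$
So a set with $|\Gamma(S)|\ge\gamma$ is a $\gamma/4$-unfairness certificate in their sense. In causal language, $\Gamma(\mathfrak X)$ is the usual formula for the average effect on the untreated.

**Definition 2.2.** *An auditor accepts with probability at least $2/3$ when $D$ is $\delta$-fair, and rejects with probability at least $2/3$ when $D$ is $(\mathbb C,\gamma)$-unfair. We write $m^*(\mathbb C)$ for the smallest sample size of an auditor that works for all $D$ satisfying Assumption 1.*

By (2), a $\delta$-fair distribution has $|\Gamma(S)|\le\delta/2$ for every $S$. When $\delta\le\gamma$, a certifying algorithm in the sense of [4], at level $\gamma/4$, is therefore an auditor. Our lower bounds apply to all such algorithms.

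**Relation with Conditional Independence** Let $\Psi=\sum_xp_x|\phi_x|$. Let $d_{\rm CI}$ be the total variation distance from $D$ to the set of distributions with $A\perp Y\mid X$. Then
$$2d_{\rm CI}\le\Psi\le10\,d_{\rm CI},\qquad\text{and, under Assumption 1,}\qquad 4\kappa^2|\Gamma(S)|\le\Psi. \tag{3}$$
For the first inequality, replace each conditional table by the product of its marginals. This changes each entry by $|\phi_x|/4$. For the second, $p_x\phi_x$ is four times the determinant of the table $D(x,\cdot,\cdot)$, divided by the sum of its entries. This function vanishes on product tables, and its partial derivatives are at most 5 in absolute value. The third follows from $\Pr[x\mid A=-1]\,\tau_x=p_x\phi_x/(4\pi_x\Pr[A=-1])$.

## 3 Limits of Fairness Diagnostics

### 3.1 Sample Complexity

**Theorem 3.1.** *Suppose that Assumption 1 holds. There is $c_0=c_0(\kappa)>0$ such that the following statements hold for all integers $N,d\ge1$, all $0<\gamma\le c_0$ and all $0\le\delta\le c_0\gamma$.*

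1. *Every class $\mathbb C$ of VC dimension at most $d$ has $m^*(\mathbb C)=O(\min\{d,\sqrt N\}/\gamma^2+B)$.*
2. *Every class $\mathbb C$ containing $\mathfrak X$ has $m^*(\mathbb C)=\Omega(1/\gamma^2+B)$.*
3. *Some class $\mathbb C$ of VC dimension at most $d$ has $m^*(\mathbb C)=\Omega(\min\{d,\sqrt N\}/\gamma^2+B)$.*

*In particular, $m^*(\{\mathfrak X\})=\Theta(1/\gamma^2+B)$ and $m^*(2^{\mathfrak X})=\Theta(\sqrt N/\gamma^2+B)$.*

**Theorem 3.2.** *Drop Assumption 1. There is an absolute constant $c_0>0$ such that, for all $N\ge1$, $0<\gamma\le c_0$ and $0\le\delta\le c_0\gamma$, distinguishing $\delta$-fair distributions from distributions with $d_{\rm CI}\ge\gamma$, with probability $2/3$, takes $\Theta(\sqrt N/\gamma^2+B)$ samples.*

If $\gamma\ge N^{-3/8}$, then $\sqrt N/\gamma^2\le B_0$, so all classes containing $\mathfrak X$ have complexity $\Theta(B)$. Table 1 lists the regimes for constant $\gamma$.

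| Tolerance | Order of the sample complexity |
|---|---|
| $0\le\delta\le N^{-3/14}$ | $N^{6/7}$ |
| $\delta=N^{-a}$, for fixed $0<a<3/14$ | $N^{1-2a/3}/\log N$ |
| small constant $\delta>0$ | $N/\log N$ |

Table 1: The cost of auditing any class containing $\mathfrak X$, for small constant $\gamma$ and large $N$.

The rest of this section describes the auditor and the hard distributions. The proofs are in the Appendix.

### 3.2 Imbalanced Data: An Optimal Auditor

Draw a $\mathrm{Poi}(n)$ number of samples. The number $\sigma_x$ of samples in stratum $x$ is then Poisson with rate $\lambda_x=np_x$, and the strata are independent. Put
$$M=\min\{n,N\},\qquad b=\sum_x|\phi_x|\min\{1,\lambda_x\}.$$
Rebalancing fails in strata that are too sparse to contain both groups, and $b$ controls the resulting bias. The auditor tests separately whether $b$ is large.

**Sparse Strata** Two samples from stratum $x$ give an unbiased estimate of $\phi_x$, namely
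$$W=\tfrac12(A_1-A_2)(Y_1-Y_2)\in[-2,2].$$
When $\sigma_x\ge4$, let $U_x$ be the product of the estimates from the first two disjoint pairs. It has mean $\phi_x^2$, and $|U_x|\le4$. Otherwise set $U_x=0$. We weight $U_x$ by a function of $\sigma_x$ whose mean stays large down to rate $1/k$.

**Lemma 3.3.** *For each integer $k\ge2$ there are functions $u_1,u_2$ on the nonnegative integers that vanish on $\{0,1,2,3\}$ and are bounded in absolute value by $8^{4k}$. Their means $h_i(\lambda)=E\,u_i(\mathrm{Poi}(\lambda))$ satisfy, for all $\lambda\ge0$,*
$$160^{-4}\min\{1,k\lambda\}^4\le h_1(\lambda)\le16\min\{1,k\lambda\},$$
$$160^{-4}\min\{1,k\lambda\}^3\min\{1,\lambda\}\le h_2(\lambda)\le8\min\{1,\lambda\}.$$

**Algorithm 1** Sparse Strata Test

> **Input:** the sample, and $n,N,\gamma,\delta,\epsilon$.
>
> 1. Set $k=2+\lfloor L/20\rfloor$.
> 2. Compute $Z_i=\sum_xu_i(\sigma_x)U_x$ for $i=1,2$.
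> 3. Set $t_1=320^{-4}(\epsilon\gamma nk)^4/N^3$ and $t_2=320^{-4}(\epsilon\gamma n)^2/M$.
> 4. Reject if $Z_1\ge t_1/2$ or $Z_2\ge t_2/2$. Otherwise accept.

**Lemma 3.4.** *For each $\epsilon\in(0,1)$ there are $c,C>0$ with the following property. If $\gamma\le1$, $\delta\le c\gamma$ and $n\ge CB$, then Algorithm 1 accepts with probability at least $0.9$ when $D$ is $\delta$-fair, and rejects with probability at least $0.9$ when $b\ge\epsilon\gamma n$. Assumption 1 is not needed.*

**Dense Strata** When $b$ is small, standard statistics suffice.

**Lemma 3.5.** *Let $\gamma\le1$ and $\delta\le c\gamma$. For suitable $c,C>0$, in each case below there is a test that accepts every $\delta$-fair distribution with probability at least $0.9$.*

1. *Under Assumption 1, if $\mathbb C$ has VC dimension at most $d$ and $n\ge Cd/\gamma^2$, the test rejects with probability at least $0.9$ whenever $D$ is $(\mathbb C,\gamma)$-unfair and $b\le\kappa^3\gamma n/10$. Here $c,C$ depend on $\kappa$.*
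2. *If $n\ge C\sqrt N/\gamma^2$, the test rejects with probability at least $0.9$ whenever $\Psi\ge\gamma$ and $b\le\gamma n/12$. Here $c,C$ are absolute, and Assumption 1 is not needed.*

### 3.3 Worst-Case Distributions

**A Line of Tables** Let $\eta=\min\{1/8,\,1/2-\kappa\}$. For $|t|\le2$, define a law of $(A,Y)$ by
$$P_t(a,y)=\tfrac14\big(1+\eta t(a+y)+\eta^2ay\big).$$
It has
$$\pi=\frac{1+\eta t}2,\qquad \tau=\frac{\eta^2(1-t^2)}{1-\eta^2t^2},\qquad g(t):=(1-\pi)\tau=\frac12\Big(1-\eta t-\frac{1-\eta^2}{1+\eta t}\Big).$$
Assumption 1 holds, and every probability $\Pr[Y=y\mid A=a]$ is at least $1/6$. If $|t^2-1|\le\delta$, then $|\tau|\le\delta/60$. The log-ratios in Definition 2.1 are at most $6|\tau|$ in absolute value, so such a table is $\delta$-fair.

Following [1], consider the fourth difference
$$\Delta=\tfrac1{32}\big([-2]-4[-1]+6[0]-4[1]+[2]\big).$$
It annihilates cubic polynomials. Its positive and negative parts $\Delta^+,\Delta^-$ each have mass $1/4$, and $\Delta^-$ is supported on exactly fair tables. Since $g(\pm1)=0$ and $g^{(4)}<0$ on $[-2,2]$,
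$$\Delta^+(g)=\Delta(g)=-g_0\quad\text{for some }g_0=g_0(\kappa)>0. \tag{4}$$
So the disparities of tables drawn from $\Delta^+$ do not cancel. They add up to a violation on the whole population.

**Hiding the Violation** We put these tables on strata of rate $s\approx\gamma n/N$. They leave a fourth-order signal of total size about $Ns^4$. A $\delta$-fair stratum of rate $1/k$ can contribute about $\delta^2/k^4$ to the same signal, and there is room for $\min\{N,nk\}$ such strata. Equating the two amounts suggests $nk\approx B_1$. The next lemma shows that this budget is enough to cancel all moments up to order $2k+1$. A pair $(\lambda,t)$ denotes a stratum with rate $\lambda$ and table $P_t$.

**Lemma 3.6.** *Let $k\ge1$ be an integer, $\Lambda=k/100$ and $0<s\le1/200$. If $k=1$, put $q=0$. If $k\ge2$, assume that $0<\delta\le1$ and $q:=12(100ks)^2/\delta\le1/2$. There is a finitely supported signed measure $\beta$ on $\{(\lambda,t):\lambda>0,\ 1\le t^2\le1+\delta\}$ such that*
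$$\|\beta\|\le162q^2,\qquad\int\lambda\,d|\beta|\le2q^2/k.$$
*Moreover, $\rho=[s]\otimes\Delta-\beta$ satisfies, for all integers $0\le l\le i$,*
$$\rho(\lambda^it^l)=0\ \text{ if }i\le2k+1,\qquad|\rho(\lambda^it^l)|\le109\,(s/\Lambda)^4(3\Lambda)^i\ \text{ for every }i. \tag{5}$$

The last bound contains no negative power of $\delta$. This is what gives the exact logarithm in (1).

## 4 Appendix

Multiplying $\gamma$ by a constant changes $B$ by at most a constant factor. We use this without further comment.

### 4.1 Analysis of Algorithm 1

**Proof of Lemma 3.3.** Let $z_j=\sin^2(j\pi/k)$ for $1\le j<k$. Consider the Fejér polynomial
$$F(z)=\prod_{j=1}^{k-1}\Big(1-\frac z{z_j}\Big)=\frac{4^{k-1}}{k^2}\prod_{j=1}^{k-1}(z_j-z),\qquad F(\sin^2\vartheta)=\frac{\sin^2k\vartheta}{k^2\sin^2\vartheta}.$$
Its smallest root satisfies $4/k^2\le z_1\le\pi^2/k^2$, and $\sum_j1/z_j=(k^2-1)/3$.

Put $z=\lambda/(16k)$ and $\psi(\lambda)=e^{-\lambda/4}F(z)$. We claim that
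$$\tfrac1{160}\min\{1,k\lambda\}\le1-\psi(\lambda)\le2\min\{1,k\lambda\}. \tag{6}$$

- If $z\le z_1$, all factors $1-z/z_j$ lie in $[0,1]$. Hence $1-\psi\ge z/z_1\ge k\lambda/160$. Also $1-\psi\le\min\{1,\lambda/4+k^2z/3\}\le\min\{1,k\lambda\}$.
- If $z_1\le z\le1$, then $0\le\psi\le1/(k^2z)\le1/4$.
- If $z\ge1$, then $|\psi|\le(4ze^{-4z})^k\le1/4$.

In the last two cases $k\lambda\ge64$, so (6) follows.

Set $h_1=(1-\psi)^4$ and $h_2=(1-\psi)^3(1-e^{-\lambda/4})$. The stated inequalities follow from (6) and from $\min\{1,\lambda\}/5\le1-e^{-\lambda/4}\le\min\{1,\lambda\}$.

It remains to construct $u_i$. The absolute values of the coefficients of $F$ sum to $F(-1)\le8^{k-1}$. Thus $h_i$ is a linear combination of the constant 1 and of functions $e^{-v\lambda}z^j$, with $v\in\{\frac14,\frac12,\frac34,1\}$ and $0\le j\le4k$. The absolute values of the coefficients in this combination sum to at most $(1+8^{k-1})^4\le8^{4k}$.

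By Poisson thinning, $e^{-v\lambda}z^j$ is the mean, for $\sigma\sim\mathrm{Poi}(\lambda)$, of
$$\frac{j!}{(16kv)^j}\,\Pr[\mathrm{Bin}(\sigma,v)=j\mid\sigma].$$
This quantity lies in $[0,1]$, because $j!\le(4k)^j$. The corresponding linear combination defines $u_i$, with $|u_i|\le8^{4k}$.

Finally, $\sum_\sigma u_i(\sigma)\lambda^\sigma/\sigma!=e^\lambda h_i(\lambda)=O(\lambda^4)$ as $\lambda\to0$. So $u_i$ vanishes on $\{0,1,2,3\}$. ∎

**Proof of Lemma 3.4.** Let $H=8^{4k}$. Independence of the strata gives
$$EZ_i=\sum_x\phi_x^2h_i(\lambda_x),\qquad\operatorname{Var}Z_i\le16H^2\sum_x\Pr[\sigma_x\ge4]\le16H^2M.$$
If $D$ is $\delta$-fair, then (2) and Lemma 3.3 give
$$EZ_1\le4\delta^2\min\{N,nk\},\qquad EZ_2\le2\delta^2M. \tag{7}$$

Now suppose that $b\ge\epsilon\gamma n$. If the strata with $\lambda_x\le1/k$ contribute at least half of $b$, then $|\phi_x|\le1$ and Hölder's inequality give
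$$EZ_1\ge160^{-4}k^4\sum_{\lambda_x\le1/k}(|\phi_x|\lambda_x)^4\ge160^{-4}k^4\,\frac{(b/2)^4}{N^3}\ge t_1.$$
Otherwise, Cauchy–Schwarz and $\sum_x\min\{1,\lambda_x\}\le M$ give
$$EZ_2\ge160^{-4}\sum_{\lambda_x>1/k}\phi_x^2\min\{1,\lambda_x\}\ge160^{-4}\,\frac{(b/2)^2}M\ge t_2.$$

We next compare $t_1,t_2$ with the null means and the standard deviations. The choice of $k$ gives $k\ge L/20$ and $H=O((e+B_1/B_0)^{1/2})$. Hence $HB_0+B_1/k=O(B)$. For any prescribed constant $J\ge1$, a large enough $C$ therefore ensures $n\ge JHB_0$ and $nk\ge JB_1$. Checking each branch of the minima that define $B_0$ and $B_1$, we obtain
$$\frac{(\gamma n)^4}{N^3}\ge(JH)^3\sqrt M,\qquad\frac{(\gamma nk)^4}{N^3}\ge J^3\delta^2\min\{N,nk\}.$$
Since $N\ge M\ge1$, the first inequality implies $(\gamma n)^2/M\ge JH\sqrt M$. Also $(\gamma n)^2/M\ge\gamma^2M\ge\delta^2M/c^2$.

Take $J$ large and $c$ small in terms of $\epsilon$. Then each $t_i$ is at least 100 times the standard deviation of $Z_i$, and at least 100 times the corresponding bound in (7). Chebyshev's inequality completes the proof. ∎

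### 4.2 Dense Strata and the Upper Bounds

We use a standard consequence of Dudley's inequality and the VC covering bound [5], [10, Chapter 8]. Let $\xi_x$ be independent, centered and sub-Gaussian with variance proxies $Q_x$. If $\mathbb C$ has VC dimension at most $d$, where $d\ge1$, then
$$E\sup_{S\in\mathbb C}\Big|\sum_{x\in S}\xi_x\Big|=O\Big(\sqrt{d\textstyle\sum_xQ_x}\Big). \tag{8}$$

**Proof of Lemma 3.5, part 1.** Let $\sigma_x^\pm$ count the samples in stratum $x$ with $A=\pm1$. If both counts are positive, let $V_x=\sigma_x^-\hat\tau_x$, where $\hat\tau_x$ is the empirical version of $\tau_x$. Otherwise let $V_x=0$. The test rejects if
$$\sup_{S\in\mathbb C}\Big|\sum_{x\in S}V_x\Big|\ge\kappa\gamma n/2.$$

Given all the counts, $V_x$ has mean $\bar V_x=\tau_x\sigma_x^-\mathbb 1\{\sigma_x^+>0\}$. By Hoeffding's lemma, $V_x-\bar V_x$ has variance proxy $Q_x=(\sigma_x^-)^2/\sigma_x^++\sigma_x^-$, where we set $Q_x=0$ if $\sigma_x^+=0$. The two counts are independent, and
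$$E\big[\mathbb 1\{\sigma_x^+>0\}/\sigma_x^+\big]\le\min\{1,2/(\kappa\lambda_x)\}.$$
Hence $E\sum_xQ_x\le3n/\kappa$. By (8) and Jensen's inequality,
$$E\sup_{S\in\mathbb C}\Big|\sum_{x\in S}(V_x-\bar V_x)\Big|=O(\sqrt{dn}).$$

If $D$ is $\delta$-fair, then $E\sum_x|\bar V_x|\le\delta n/2$. For suitable $c,C$, the test statistic has mean at most $\kappa\gamma n/20$, and Markov's inequality applies.

Suppose instead that $|\Gamma(S)|\ge\gamma$ for some $S\in\mathbb C$. The sum $\sum_{x\in S}\tau_x\sigma_x^-$ has variance at most $n$. Its mean $\mu=n\Pr[A=-1]\,\Gamma(S)$ satisfies $|\mu|\ge\kappa\gamma n$. Moreover,
$$E\sum_x|\tau_x\sigma_x^--\bar V_x|=\sum_x\frac{|\phi_x|}{4\pi_x}\lambda_xe^{-\pi_x\lambda_x}\le\frac b{4\kappa^2}\le\frac{\kappa\gamma n}{40}.$$
For large $C$, these bounds give $E|\sum_{x\in S}V_x-\mu|\le\kappa\gamma n/20$. Markov's inequality applies again. ∎

**Proof of Lemma 3.5, part 2.** Let $r_x=\lfloor\sigma_x/4\rfloor$. Form two disjoint batches of $r_x$ disjoint pairs in stratum $x$. Let $\bar W_x,\bar W_x'$ be the averages of $W$ over the two batches, taken to be zero if $r_x=0$. The test rejects if
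$$Z:=\sum_xr_x\bar W_x\bar W_x'\ge\gamma^2n/64.$$
Given $\sigma_x$, the summand has mean $r_x\phi_x^2$ and variance at most $8r_x\phi_x^2+16$. We have $(\lambda_x-3)/4\le Er_x\le\lambda_x/4$. Also $\operatorname{Var}r_x\le\lambda_x$, because $r_x$ is a 1-Lipschitz function of $\sigma_x$. Therefore
$$\operatorname{Var}Z\le3\sum_x\lambda_x\phi_x^2+16N.$$

If $D$ is $\delta$-fair, then $EZ\le\delta^2n/16$ and $\operatorname{Var}Z\le\delta^2n+16N$.

Under the alternative, $\sum_{\lambda_x\ge6}\lambda_x|\phi_x|\ge n\Psi-6b\ge\gamma n/2$. By Cauchy–Schwarz, $G:=\sum_{\lambda_x\ge6}\lambda_x\phi_x^2\ge\gamma^2n/4$. In this case $EZ\ge G/8$ and $\operatorname{Var}Z\le3G+34N$.

Since $\gamma^2n\ge C\sqrt N$, Chebyshev's inequality handles both cases. ∎

**Upper Bounds in Theorems 3.1 and 3.2.** Run Algorithm 1 and one test from Lemma 3.5, and reject if either rejects. The error probability is at most $0.2$. A fixed sample of size $\lceil100n\rceil$ simulates the Poisson sample except with probability $0.01$.

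Part 1, with $\epsilon=\kappa^3/10$, gives an auditor using $O(d/\gamma^2+B)$ samples.

Part 2, with $\epsilon=1/12$, distinguishes $\delta$-fairness from $\Psi\ge\gamma$ using $O(\sqrt N/\gamma^2+B)$ samples. By (3), this proves the upper bound in Theorem 3.2. Run at level $4\kappa^2\gamma$, the same test audits every class $\mathbb C$. This completes Theorem 3.1(1). ∎

### 4.3 Matching Moments with Fair Strata

We use a classical fact about interpolation. Let $\ell_0,\dots,\ell_j$ be the Lagrange basis at the $j+1$ extreme points of the Chebyshev polynomial $T_j$, rescaled to an interval. Let $z$ lie outside the interior of that interval, and let $\tilde z$ be its image under the affine map taking the interval to $[-1,1]$. The values $\ell_r(z)$ alternate in sign, so
$$\sum_r|\ell_r(z)|=|T_j(\tilde z)|\le\big(|\tilde z|+\sqrt{\tilde z^2-1}\big)^j. \tag{9}$$

**Proof of Lemma 3.6.** For $k=1$, take $\beta=0$. Then (5) holds because $\Delta$ annihilates cubics, $|\Delta(t^l)|\le2^l$ and $s\le\Lambda$. Assume from now on that $k\ge2$.

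*Step 1: the tables.* The image of $\Delta$ under $z=t^2$ is
$$\tilde\Delta=\tfrac1{32}\big(6[0]-8[1]+2[4]\big).$$
It has norm $1/2$ and annihilates affine functions. For $j\ge1$, take the $j+1$ Chebyshev extreme points $z_r$ of $[1,1+\delta]$, with Lagrange basis $\ell_r$. Define
$$I_j=\sum_{r=0}^j\tilde\Delta(\ell_r)\,\frac{[\sqrt{z_r}]+[-\sqrt{z_r}]}2 .$$
Then $I_1=0$. Both $I_j$ and $\Delta$ annihilate odd powers of $t$, and they agree on $t^{2r}$ for $r\le j$. So they agree on all polynomials of degree at most $2j+1$.

For $z\in\{0,1,4\}$ we have $1\le|\tilde z|\le6/\delta$. Hence (9) gives $\|I_j\|\le\frac12(12/\delta)^j$.

The moments of $I_j$ are much smaller than this norm. A divided difference of order $e$ of $z^r$, at nodes in $[1,2]$, lies between 0 and $\binom re2^{r-e}$. By Newton's formula, every interpolant of $z^r$ at such nodes is bounded in absolute value on $[0,4]$ by
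$$\sum_e\binom re2^{r-e}3^e=5^r.$$
Hence $|I_j(t^l)|\le\frac12\,3^l$ for all $j$ and $l$.

For $j\ge2$, put $\omega_j=I_j-I_{j-1}$. We have shown that
$$\omega_j(t^l)=0\ \text{ for }l<2j,\qquad\|\omega_j\|\le(12/\delta)^j,\qquad|\omega_j(t^l)|\le3^l. \tag{10}$$

*Step 2: the rates.* Let $\lambda_0=\Lambda/k^2=1/(100k)$. The condition $q\le1/2$ implies $s\le\lambda_0$. Interpolation at the $2k+1$ Chebyshev extreme points of $[\lambda_0,\Lambda]$ gives a signed measure $\nu$ on that interval with $\nu(Q)=Q(s)$ for all polynomials $Q$ of degree at most $2k$. By (9),
$$\|\nu\|\le T_{2k}\Big(\frac{1+k^{-2}}{1-k^{-2}}\Big)\le\Big(\frac{k+1}{k-1}\Big)^{2k}\le81.$$

Define
$$d\mu_j=(s/\lambda)^{2j}\,d\nu,\qquad\beta=\sum_{j=2}^k\mu_j\otimes\omega_j .$$
The $j$-th term has norm at most $81q^j$. The integral of $\lambda$ against its absolute value is at most $81\lambda_0q^j$. Summing over $j\ge2$ gives the two bounds on $\beta$.

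*Step 3: the moments.* Let $l\le i\le2k+1$. If $2j>i$, then $\omega_j(t^l)=0$. If $2j\le i$, then
$$\mu_j(\lambda^i)=s^{2j}\nu(\lambda^{i-2j})=s^i.$$
The sum defining $\beta(\lambda^it^l)$ therefore telescopes. With $J=\max\{1,\lfloor i/2\rfloor\}$, we get
$$\beta(\lambda^it^l)=s^iI_J(t^l)=s^i\Delta(t^l),$$
because $l\le2J+1$. This is the first part of (5).

For $i\ge2k+2$, we have $|\mu_j(\lambda^i)|\le81(s/\Lambda)^{2j}\Lambda^i$. Using (10) and $s/\Lambda\le1/2$,
$$|\rho(\lambda^it^l)|\le(2s)^i+81(3\Lambda)^i\sum_{j\ge2}(s/\Lambda)^{2j}\le109\,(s/\Lambda)^4(3\Lambda)^i. \qquad∎$$

### 4.4 The Lower Bounds

**The Class Term.** We use the sign perturbations of Paninski [8]. For $\xi\in\{-1,1\}^N$, let
$$D_\xi(x,a,y)=\frac{1+2\gamma\xi_xay}{4N}.$$
Here $\pi_x=1/2$ and $\tau_x=2\gamma\xi_x$. The larger level set $S_\xi$ of $\xi$ has $|\Gamma(S_\xi)|\ge\gamma$.

The uniform distribution is $0$-fair. Relative to it, the likelihood ratios of $m$ samples from $D_\xi$ and $D_{\xi'}$ have inner product
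$$\big(1+4\gamma^2\langle\xi,\xi'\rangle/N\big)^m\le e^{v\langle\xi,\xi'\rangle/N},\qquad\text{where } v=4\gamma^2m.$$
Recall that total variation distance is at most $\frac12\sqrt{\chi^2}$.

Take $\xi\equiv1$ and $v\le1/20$. Then $\chi^2\le e^{1/20}-1$, so no auditor succeeds. Hence $m^*(\{\mathfrak X\})=\Omega(\gamma^{-2})$.

Next, draw $2^d$ independent uniform vectors $\xi$, and mix their $m$-sample laws equally. If $v\le\min\{d,\sqrt N\}/20$, the expected $\chi^2$-divergence of the mixture from the uniform law is at most
$$2^{-d}(e^v-1)+e^{v^2/(2N)}-1\le0.03.$$
Fix vectors for which the divergence is at most $0.03$. Their sets $S_\xi$ form a class of size at most $2^d$, and hence of VC dimension at most $d$. This class has $m^*=\Omega(\min\{d,\sqrt N\}/\gamma^2)$.

**The Balancing Term.** We now prove $m^*(\{\mathfrak X\})=\Omega(B)$.

*Parameters.* Put $K=1600/g_0$, with $g_0$ from (4), and assume $c_0\le1/K$. Let $c>0$ be a sufficiently small constant depending on $\kappa$. Consider either
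$$(k,n)=(1,\ cB_0)\qquad\text{or, if }\delta>0,\qquad k=\lceil6L\rceil,\quad n=cB_1/k.$$
It suffices to show in each case that $n/2$ samples are not enough. Both choices satisfy
$$n\le c\,2^{k/4}B_0,\qquad n\le cN/\gamma. \tag{11}$$
We may assume that $N$ exceeds a large constant and that $n\ge400$. Otherwise $n=O(\gamma^{-2})$, and the bound already proved suffices.

Set $s=K\gamma n/N$. Then $s\le Kc\le1/200$ and $Ns\le n$. In the second case $nk=cB_1$, and the two branches of $B_1$ give
$$(sk)^4\le K^4c^3\delta^2\min\{1,nk/N\}.$$
For small $c$, the parameter of Lemma 3.6 therefore satisfies $q^2\le\min\{1,nk/N\}/648$. In both cases the lemma supplies $\beta$ with
$$\|\beta\|\le1/4,\qquad N\int\lambda\,d|\beta|\le n,\qquad\beta(1)=0.$$

*Priors.* Let $R=3\Lambda$ and $\theta=\min\{1/4,\,n/(NR)\}$. Let $\star$ denote a stratum with rate $R$ and the uniform table. Define two priors on a stratum:
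$$\Pi_0=[s]\otimes\Delta^-+\beta^++\theta[\star]+\theta'[\text{empty}],$$
$$\Pi_1=[s]\otimes\Delta^++\beta^-+\theta[\star]+\theta'[\text{empty}].$$
An empty stratum has rate zero. The same $\theta'\ge0$ normalizes both priors, and $\Pi_1-\Pi_0=\rho$.

Under hypothesis $i\in\{0,1\}$, draw $N-1$ strata independently from $\Pi_i$. Give the last stratum rate $n$ and the uniform table. Let $\Sigma\ge n$ be the total rate, and obtain $D$ by dividing all rates by $\Sigma$. Assumption 1 always holds. Under hypothesis 0, $D$ is always $\delta$-fair.

*Hypothesis 1 is unfair.* We have $E\Sigma\le4n$, so $\Sigma\le400n$ with probability at least $0.99$.

Consider the sum of $\lambda_x(1-\pi_x)\tau_x$ over the strata drawn from the component $[s]\otimes\Delta^+$. By (4), it is a sum of $N-1$ independent terms, each with mean $-sg_0$ and absolute value at most $s$. For large $N$, its absolute value is at least $Nsg_0/2$ with probability at least $0.99$.

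All other strata are $\delta$-fair. By (2), together they contribute at most $\delta/2$ to $|\Gamma(\mathfrak X)|$. Thus, with probability at least $0.98$,
$$|\Gamma(\mathfrak X)|\ge\frac{Nsg_0}{800n}-\frac\delta2=2\gamma-\frac\delta2\ge\gamma.$$

*The hypotheses are indistinguishable.* In each stratum, observe four independent Poisson counts whose means are the rate times the entries of the table. Let $Q_{\lambda,t}$ and $Q_\star$ be the laws of these counts for the strata $(\lambda,t)$ and $\star$. Let $Q_0,Q_1$ be their laws under the two priors. A direct Poisson computation gives
$$\sum_o\frac{Q_{\lambda,t}(o)\,Q_{\lambda',t'}(o)}{Q_\star(o)}=e^{\mathcal K},\qquad\mathcal K=\frac{(\lambda-R)(\lambda'-R)+\lambda\lambda'(2\eta^2tt'+\eta^4)}R .$$
Since $Q_0\ge\theta Q_\star$,
$$\chi^2(Q_1\|Q_0)\le\frac1\theta\sum_{r\ge0}\frac1{r!}\iint\mathcal K^r\,d\rho\,d\rho .$$

In either pair of variables, $\mathcal K^r$ contains only monomials $\lambda^it^l$ with $l\le i\le r$. By (5), the terms with $r\le2k+1$ vanish.

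Put $\zeta=109(s/\Lambda)^4$. For the remaining terms, expand $\mathcal K^r$ and apply (5) to each monomial. Since $2\eta^2+\eta^4\le1$, the double integral is at most $\zeta^2(5R)^r$ in absolute value. For $r\ge2k+2$ we have $(5R)^r/r!\le(5eR/r)^r\le4^{-r}$. Therefore
$$\chi^2(Q_1\|Q_0)\le16^{-k}\zeta^2/\theta.$$

Now $\zeta=O(s^4)$ and $1/\theta\le4kN/M$, where $M=\min\{n,N\}$. By (11),
$$\frac{N^2s^8}M=K^8\max\Big\{\frac{\gamma^8n^7}{N^6},\frac{\gamma^8n^8}{N^7}\Big\}\le K^8\max\Big\{\Big(\frac n{B_0}\Big)^7,\Big(\frac n{B_0}\Big)^8\Big\}\le K^8c^7\,4^k .$$
It follows that $N\chi^2(Q_1\|Q_0)=O(K^8c^7k4^{-k})$, which is at most $0.01$ for small $c$. The strata are independent. So the laws of all the counts under the two hypotheses have $\chi^2$-divergence at most $e^{0.01}-1$, and total variation distance below $0.06$.

*Reduction.* Given the rates and the total count, the observations in random order are independent samples from $D$. There are at least $n/2$ of them, except with probability $4/n\le0.01$. An auditor using at most $n/2$ samples would therefore accept with probability at least $2/3-0.01$ under hypothesis 0. It would accept with probability at most $1/3+0.03$ under hypothesis 1. This contradicts the total variation bound, so $m^*(\{\mathfrak X\})=\Omega(B)$.

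**Completing the Proofs.** Enlarging $\mathbb C$ cannot decrease $m^*(\mathbb C)$, which gives Theorem 3.1(2). For Theorem 3.1(3), use $\{\mathfrak X\}$ if $B$ is the larger term, and the class of sets $S_\xi$ otherwise.

Finally, take $\kappa=1/4$. By (3), every $(2^{\mathfrak X},40\gamma)$-unfair distribution satisfying Assumption 1 has $d_{\rm CI}\ge\gamma$. A test for Theorem 3.2 is therefore an auditor for $2^{\mathfrak X}$ at level $40\gamma$. By Theorem 3.1, it needs $\Omega(\sqrt N/\gamma^2+B)$ samples. ∎

## References

[1] Clément L. Canonne, Ilias Diakonikolas, Daniel M. Kane, and Alistair Stewart. Testing conditional independence of discrete distributions. In *STOC*, 2018. arXiv:1711.11560.

[2] Clément L. Canonne, Ayush Jain, Gautam Kamath, and Jerry Li. The price of tolerance in distribution testing. In *COLT*, 2022. arXiv:2106.13414.

[3] Constantinos Daskalakis, Gautam Kamath, and John Wright. Which distribution distances are sublinearly testable? In *SODA*, 2018. arXiv:1708.00002.

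[4] Xavier Gitiaux and Huzefa Rangwala. Auditing for multi-differential fairness of black box classifiers. Manuscript, February 2019. Later version: Multi-differential fairness auditor for black box classifiers, arXiv:1903.07609.

[5] David Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232, 1995.

[6] Jiantao Jiao, Kartik Venkat, Yanjun Han, and Tsachy Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61(5):2835–2885, 2015.

[7] Lucas Kania, Tudor Manole, Larry Wasserman, and Sivaraman Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

[8] Liam Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10):4750–4755, 2008.

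[9] Gregory Valiant and Paul Valiant. The power of linear estimators. In *FOCS*, 2011.

[10] Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[11] Yihong Wu and Pengkun Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6):3702–3720, 2016.

[12] Zhenghao Zeng, Sivaraman Balakrishnan, Yanjun Han, and Edward H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
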